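# Know When to Walk Away: Giving Up on LTL Properties by Disagreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor should give up when no verdict can be reached any more. Known constructions detect this by determinising automata or by checking validity at runtime. We show that, for future-time Linear Temporal Logic (LTL), neither is needed if the monitor may give up late. Take a formula of length $n$ with $k$ until operators, and a strongly connected system, possibly infinite and with hidden states. There are at most $2^k$ monitorable instances of the formula, obtained by replacing until subformulas with constants, such that giving up is sound as soon as two of them disagree. Once a fixed finite pattern has occurred, this test is exact. It yields a give-up monitor of size $O(n2^k)$, however large the system is, and the monitor is computable for finite systems. We then prove matching lower bounds for monitors that work by syntactic unfolding, using formulas with linearly many propositions. Exponential size is necessary, and either the size or the worst-case expected delay on random events must be doubly exponential. For general ω-regular properties, no bound on the number of states is independent of the system.

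## 1 Introduction

In Runtime Verification (RV), a monitor reads the events of a running system and reports whether a property is satisfied or violated. For some properties, a finite observation can rule out both reports forever. Such observations are called *ugly* [3], and a property is *monitorable* when it has none [14].

Ciccone, Dagnino and Ferrando [4] proposed to monitor all properties anyway, with *generalised* monitors that give up on ugly observations. They obtain these monitors from the safety and cosafety completions of the property, and describe two realisations. The first determinises Büchi automata, at doubly exponential cost for LTL. The second runs terms of the Linear Time ν-calculus (LTν) directly, but relies on validity proofs at runtime to know when to stop. They leave open the *gray-box* setting, where a model of the system is available.

This raises a basic question. Can a monitor find out that it should stop just by unfolding a formula along the trace, without reasoning about all possible futures?

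In this paper, we answer the question for LTL. The idea is to evaluate several simplified copies of the formula side by side, and to give up when one becomes true and another becomes false. Our main result (Theorem 1) says that suitable copies exist for every formula and every strongly connected system. The resulting monitor never gives up wrongly, and it is exact once a certain finite pattern has occurred. It does not track the state of the system. Its give-up test is one LTν term of length $O(n2^k)$, for a formula of length $n$ with $k$ until operators (Theorem 2). The term exists even when ugliness is undecidable. For finite systems, it can be computed in time polynomial in the system and singly exponential in the formula (Theorem 3).

The test may be late, and it has exponential size. We prove that both features are unavoidable for monitors based on unfolding, already when every trace is possible. Exponential size is needed merely to keep the possibility of giving up (Theorem 4). Below doubly exponential size, a monitor misses some ugly observation forever on one continuation, and for a doubly exponential expected time on a random one (Theorem 5). Finally, independence from the system fails for a simple ω-regular property outside LTL (Theorem 6).

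*Outline.* Section 2 recalls partial monitoring. Section 3 presents monitoring by disagreement, and Section 4 turns it into concrete monitors. Section 5 gives the lower bounds. Section 6 discusses related work and Section 7 concludes. All proofs are in the Appendix.

## 2 Preliminaries on partial monitoring

Assume a nonempty set $\mathcal E$ of events, and atomic propositions $p$ denoting sets of events. LTL formulas are given by
$$\phi ::= \top\mid\bot\mid p\mid\neg\phi\mid\phi\wedge\phi\mid\phi\vee\phi\mid{\circ}\phi\mid\phi\,\mathcal U\,\phi$$
with the usual semantics on $\mathcal E^\omega$. Release, $\Diamond$, $\Box$, $\to$ and $\leftrightarrow$ are abbreviations. The *length* of a formula or term is the number of nodes in its syntax tree.

**Definition 1 (System).** A *system* $S$ consists of a set $Q$ of states, a nonempty set $I\subseteq Q$ of initial states, and transitions ${\to}\subseteq Q\times\mathcal E\times Q$. It is *strongly connected* if there is a nonempty path from every state to every state.

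The labels of finite and infinite paths from $I$ are the *observations* and the *behaviours*, respectively. The labels of finite and infinite paths from any state are the *factors* and the *traces*. We write $\mathrm{Tr}$ for the set of traces, which is closed under suffixes.

A monitor sees events only, and $Q$ may be infinite. Observations and behaviours, ordered by prefixing, form a directed observation structure in the sense of [4]. **All systems in this paper are strongly connected.** We use this assumption in the following form.

> **(J)** If $u$ is a factor and $y$ is a factor or a trace, then $uvy$ labels a path for some finite $v$. If $u$ is an observation, the path can be chosen to start in $I$.

*Example 1.* The *black box* has one state, with a loop for every event. Its behaviours are all of $\mathcal E^\omega$, so it gives the standard setting of RV.

*Example 2.* A system that can always be reset to its unique initial state is strongly connected, once unreachable states are removed. For another example, let states be valuations of program variables, and let every pair of valuations be a transition labelled by that pair. This gives LTL over arbitrary constraints on consecutive valuations, such as $x'=x+1$.

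Fix a system and a property. An observation is *good* if all behaviours extending it satisfy the property, and *bad* if none does. It is *ugly* if no observation extending it is good or bad. Every word counts as an extension of itself.

The *generalised abstract monitor* $\widehat{\mathcal M}$ of [4] returns $\mathsf{yes}$ on good observations, $\mathsf{no}$ on bad ones, and $\chi$ (give up) on ugly ones. These verdicts are *conclusive*. On the remaining observations, it returns $?_{\mathsf{yes}}$ if no extension is bad, $?_{\mathsf{no}}$ if no extension is good, and $?$ otherwise. Verdicts are ordered by
$$?\ \preceq\ ?_{\mathsf{yes}}\ \preceq\ \mathsf{yes},\chi\qquad\text{and}\qquad ?\ \preceq\ ?_{\mathsf{no}}\ \preceq\ \mathsf{no},\chi .$$
A monitor $M$ is *impartial* if it is monotone, and *sound* if $M(u)\preceq\widehat{\mathcal M}(u)$ for all observations $u$. It is useful to isolate the part of a monitor that gives up.

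**Definition 2 (Give-up rule).** A *give-up rule* is a set $G$ of ugly observations that is closed under extension to longer observations. It is *dense* if every ugly observation has an extension in $G$.

Density is the counterpart, for the verdict $\chi$, of almost completeness in [4].

## 3 Partial monitoring via disagreement

Throughout this section, fix a strongly connected system and a formula $\phi$ of length $n$ with $k$ distinct until subformulas.

We start from the usual syntactic evaluation on finite words [8,12], in which $\frac12$ stands for "unknown". Let $\mathrm{val}(\psi,\varepsilon)=\frac12$ for every $\psi$. On a nonempty word $eu$, the constants $\top$ and $\bot$ have values $1$ and $0$, and a proposition has its truth value at $e$. The connectives $\neg,\wedge,\vee$ are interpreted by $1-x$, $\min$ and $\max$, and
$$\mathrm{val}({\circ}\psi,eu)=\mathrm{val}(\psi,u),$$
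$$\mathrm{val}(\alpha\,\mathcal U\beta,eu)=\max\bigl(\mathrm{val}(\beta,eu),\ \min(\mathrm{val}(\alpha,eu),\mathrm{val}(\alpha\,\mathcal U\beta,u))\bigr).$$
This evaluation can remain unknown forever, as it does for $\Box\Diamond p$. We will resolve the subformulas responsible for this by fixing their values.

**Definition 3 (Scenario).** A *scenario* is a partial map $\sigma$ from the until subformulas of $\phi$ to $\{\top,\bot\}$. The *instance* $\psi[\sigma]$ is obtained from $\psi$ by replacing the outermost occurrences of formulas in $\mathrm{dom}\,\sigma$ with their values.

We write $\mathrm{val}_\sigma(\psi,u)$ for $\mathrm{val}(\psi[\sigma],u)$, and say that $u$ *$\sigma$-decides* $\psi$ if this value is not $\frac12$.

A scenario need not describe the execution being monitored. It only has to describe a future that the system could still choose.

**Definition 4 (Anchor).** A trace $w$ *agrees with* $\sigma$ if each $\psi\in\mathrm{dom}\,\sigma$ has truth value $\sigma(\psi)$ on $w$. It is an *anchor* for $\sigma$ if every trace of the form $xw$, with $x$ finite, agrees with $\sigma$.

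**Lemma 1.** *Let $\sigma$ be a scenario and $\psi$ a subformula of $\phi$.*

1. *If $u$ $\sigma$-decides $\psi$, then $\mathrm{val}_\sigma(\psi,uv)=\mathrm{val}_\sigma(\psi,u)$ for all $v$.*
2. *If $u$ $\sigma$-decides all formulas in a set closed under subformulas, then so does $vu$, for all $v$.*
3. *If $w$ is an anchor for $\sigma$, $xw\in\mathrm{Tr}$, and $x$ $\sigma$-decides $\psi$, then $\mathrm{val}_\sigma(\psi,x)$ is the truth value of $\psi$ on $xw$.*

By strong connectivity, an anchor remains reachable whatever is observed. Hence the value of a single instance excludes a verdict forever.

**Lemma 2.** *Let $\sigma$ have an anchor, and let $u$ be an observation. If $\mathrm{val}_\sigma(\phi,u)=1$, then no extension of $u$ is bad. If $\mathrm{val}_\sigma(\phi,u)=0$, then no extension of $u$ is good.*

We now construct enough scenarios to account for all futures. Say that a factor $x$ *settles* $\alpha\,\mathcal U\beta$ under $\sigma$ if
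$$\mathrm{val}_\sigma(\beta,x)=1\qquad\text{or}\qquad\mathrm{val}_\sigma(\alpha,x)=\mathrm{val}_\sigma(\beta,x)=0 .$$
List the distinct subformulas of $\phi$ as $\psi_1,\dots,\psi_m$, each after its proper subformulas. Let $\mathcal C_0$ contain only the empty scenario, and define $\mathcal C_j$ as follows.

- If $\psi_j$ is not an until, let $\mathcal C_j=\mathcal C_{j-1}$.
- Otherwise, keep each $\sigma\in\mathcal C_{j-1}$ under which some factor settles $\psi_j$. Replace every other $\sigma$ by its two extensions to $\psi_j$.

Then $\mathcal C=\mathcal C_m$ has at most $2^k$ members. The key lemma says that, after a suitable pattern, the infinite future affects the past only through the choice of one of them.

**Lemma 3.** *There is a nonempty factor $z$ such that:*

1. *$z$ $\sigma$-decides all subformulas of $\phi$, for every $\sigma\in\mathcal C$;*
2. *for every trace $zw$ there is $\sigma\in\mathcal C$ such that, for all subformulas $\psi$ and all traces $xzw$, the truth value of $\psi$ on $xzw$ is $\mathrm{val}_\sigma(\psi,xz)$.*

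Let $\mathcal A$ be the set of those $\sigma\in\mathcal C$ with which some trace $zw$ agrees. For an observation $u$, put
$$V(u)=\{\mathrm{val}(\phi[\sigma],u)\mid\sigma\in\mathcal A\}.$$

**Theorem 1 (Disagreement).** *For every strongly connected system and every LTL formula $\phi$ with $k$ until subformulas, the set $\mathcal A$ has between $1$ and $2^k$ members, and each $\phi[\sigma]$ with $\sigma\in\mathcal A$ is monitorable over the system. Moreover, for every observation $u$:*

1. *if $\{0,1\}\subseteq V(u)$, then $u$ is ugly;*
2. *if $z$ occurs in $u$, then $\frac12\notin V(u)$ and*
$$\widehat{\mathcal M}(u)=\begin{cases}\mathsf{yes}&V(u)=\{1\}\\ \mathsf{no}&V(u)=\{0\}\\ \chi&V(u)=\{0,1\}.\end{cases}$$

Define the *disagreement monitor* $D$ by the first case that applies:
$$D(u)=\begin{cases}
\chi & \{0,1\}\subseteq V(u)\\
\mathsf{yes} & V(u)=\{1\}\text{ and }z\text{ occurs in }u\\
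\mathsf{no} & V(u)=\{0\}\text{ and }z\text{ occurs in }u\\
?_{\mathsf{yes}} & 1\in V(u)\\
?_{\mathsf{no}} & 0\in V(u)\\
? & \text{otherwise.}\end{cases}$$

**Corollary 1.** *The monitor $D$ is sound and impartial, and every observation has an extension on which $D$ is conclusive. Suppose the system is countable and runs as a recurrent Markov chain in which every transition has positive probability. Then, almost surely, $D$ reaches a conclusive verdict, and it is the one reached by $\widehat{\mathcal M}$.*

Note that $D$ does not wait for $z$ in order to give up. Any sound ordinary monitor can be run beside it to obtain $\mathsf{yes}$ and $\mathsf{no}$ earlier.

*Example 3.* Take the black box over $\{a,b,c,d\}$ and the running example of [4],
$$\phi=(a\wedge\Diamond b)\vee(c\wedge\Box\Diamond d).$$
The factor $b$ settles $\Diamond b$, and $d$ settles $\Diamond d$. Nothing settles $\Diamond\neg\Diamond d$, because $\Diamond d$ never evaluates to $0$. Both scenarios for this subformula are in $\mathcal A$, and the two instances simplify to
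$$(a\wedge\Diamond b)\vee c\qquad\text{and}\qquad a\wedge\Diamond b .$$
They disagree exactly on the observations starting with $c$. Here $D$ gives up without any delay.

*Example 4.* Consider a system that emits $1^i$, and then simulates the $i$-th Turing machine, emitting $t$ when it starts and at each step. If the machine halts, the system can emit $h$. At any time, it can emit $r$ and reset. Let $\phi=(\neg h\,\mathcal U\,r)\wedge\Box\Diamond r$.

No observation is good, and an observation is bad exactly when it contains an $h$ not preceded by an $r$. So $1^it$ is ugly if and only if machine $i$ does not halt, and $\widehat{\mathcal M}$ is uncomputable. The two instances, however, simplify to $\neg h\,\mathcal U\,r$ and $\bot$. Thus $D$ gives up at the first reset, unless $h$ came first.

## 4 Concrete monitors

### 4.1 Linear Time ν-calculus

The terms of LTν [4] are
$$\mathsf t::=\top\mid\bot\mid p\mid p^\bot\mid\mathsf t\wedge\mathsf t\mid\mathsf t\vee\mathsf t\mid{\circ}\mathsf t\mid X\mid\nu X.\mathsf t,$$
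where variables are guarded by $\circ$. Closed terms reduce on an event $e$ as follows.

- The term $\top$, and each literal true at $e$, reduces to $\top$.
- The term ${\circ}\mathsf t$ reduces to $\mathsf t$.
- A disjunction reduces as either disjunct does.
- A conjunction reduces to the conjunction of one reduct of each conjunct.
- A fixpoint reduces as its unfolding does.

A term *survives* $u$ if it has a sequence of reductions labelled $u$, and *is stuck on* $u$ otherwise.

**Theorem 2.** *For every strongly connected system and every LTL formula of length $n$ with $k$ until subformulas, there is an LTν term of length $O(n2^k)$ that is stuck on an observation $u$ exactly when $D(u)=\chi$. These observations form a dense give-up rule.*

The constant in the bound is absolute. The term needs neither validity proofs nor access to the system at runtime.

### 4.2 Finite systems

For infinite systems, Theorems 1 and 2 assert existence only. For finite ones, the construction is effective.

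**Theorem 3.** *Let $S$ be a finite strongly connected system, given with the truth values of the propositions on each transition. Then $\mathcal A$, $z$ and the term of Theorem 2 can be computed in time $|S|^{O(1)}2^{O(n)}$, with $|z|\le|Q|\,2^{O(n)}$.*

In particular, take the black box whose events are the valuations of the propositions of $\phi$. Continue any observation with independent uniformly random events. The pattern $z$ then occurs within expected time
$$|z|\,|\mathcal E|^{|z|}=2^{2^{O(n)}} .\tag{1}$$
This bounds the expected delay of $D$.

## 5 The cost of giving up

### 5.1 Size and delay

In this subsection, the system is the black box over all valuations of the propositions in use. We measure a rule by the number of irrevocable facts about a suffix on which it depends.

**Definition 5 (Width).** An *alarm* is a subset of $\mathcal E^\star$ closed under extension. A set $G\subseteq\mathcal E^\star$ has *width at most $m$* if there are $m$ alarms such that, whenever $u$ and $u'$ belong to the same alarms,
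$$vu\in G\iff vu'\in G\qquad\text{for all }v\in\mathcal E^\star .$$

**Lemma 4.**

1. *The words on which an LTν term of length $m$ is stuck form a set of width at most $m$.*
2. *The width of a Boolean combination of sets is at most the sum of their widths.*
3. *An extension-closed set accepted by a deterministic automaton with $m$ states has width at most $m$.*

A lower bound on width therefore applies to any family of LTν terms, however their outcomes are combined. Through the translation in the proof of Theorem 2, it also applies to any family of syntactically evaluated LTL formulas.

**Theorem 4.** *For every $n\ge1$ there is an LTL formula of length $O(n)$, over $O(n)$ propositions, for which every dense give-up rule has width at least $2^n$.*

So the exponential in Theorem 2 is necessary. The next result shows that removing the delay costs a second exponential.

**Theorem 5.** *For every $n\ge2$ there is an LTL formula of length $O(n)$, over $O(n)$ propositions, with the following property, where $N=2^n$. For every give-up rule $G$ of width less than $2^N-1$, there is an ugly observation $u$ such that:*

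1. *no prefix of $ue^\omega$ belongs to $G$, for any event $e$;*
2. *if $u$ is continued with independent uniformly random events, then $G$ is reached within $T$ events with probability at most $T\,N^{-N}$.*

*In particular, the expected delay after $u$ is at least $N^N/4$.*

The proof uses a counter with $2^n$ digits, and an observation becomes ugly when the counter passes a target announced at the start. Long pauses between increments force the rule to spend a fresh alarm on each increment.

The deterministic monitor of [4] has $2^{2^{O(n)}}$ states. With Lemma 4, we obtain the following worst-case widths for formulas of length $n$.

| Requirement on the rule | Width |
|---|---|
| Gives up on every ugly observation | $2^{2^{\Theta(n)}}$ |
| Eventually gives up on every behaviour with an ugly prefix | $2^{2^{\Theta(n)}}$ |
| Gives up almost surely on uniformly random events after every ugly observation | $2^{\Theta(n)}$ |

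By (1) and Theorem 5, the best worst-case expected delay of rules of singly exponential width is $2^{2^{\Theta(n)}}$. Monitoring by disagreement attains both this delay and the last line of the table.

### 5.2 Beyond LTL

Theorem 2 bounds the give-up test in terms of the property alone. This is no longer possible once properties can count modulo two.

**Theorem 6.** *Let $P\subseteq\{a,b\}^\omega$ contain the words in which the number of $a$'s is infinite or even. For every $m$ there is a finite strongly connected system such that, for no deterministic automaton with at most $m$ states, the accepted observations form a dense give-up rule for $P$.*

## 6 Related Work

The closest work is that of Ciccone, Dagnino and Ferrando [4], from which we take generalised monitors, LTν and the idea of almost completeness. Ferrando and Cardoso [10] add give-up states to deterministic monitors, and Peled and Havelund [13] refine inconclusive verdicts according to which outcomes remain possible. These approaches recognise ugly observations exactly. We trade timeliness for an exponential saving, and prove that the trade is forced for rules of small width.

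Gray-box monitorability is studied by Stucki et al. [15] and by Henzinger and Saraç [11]. Cimatti, Tian and Tonetta [5] monitor LTL under finite-state assumptions by tracking sets of possible states. We are not aware of an earlier give-up construction whose size is independent of the system.

Diekert, Muscholl and Walukiewicz [7] study monitors that need not answer at the earliest moment, including monitors that wait for a fixed factor. They also show that LTL liveness is EXPSPACE-complete. Hence deciding ugliness is EXPSPACE-hard: for a fresh proposition $s$, the empty word is ugly for $\psi\wedge\Diamond\Box s$ exactly when $\psi$ is live. That result bounds neither the size of a precompiled monitor nor that of a delayed one.

Our syntactic evaluation is that of informative prefixes [12] and truncated paths [8]. Recent work relates formula progression to three-valued semantics [2], and compares it with automata for anticipatory monitoring on finite traces [19].

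Two earlier ideas lie behind Section 3. Courcoubetis and Yannakakis [6] treat temporal operators from the inside out to compute probabilities on finite Markov chains; see also Varacca and Völzer [16] for the topological view. Esparza, Křetínský and Sickert [9] simplify a formula using a guess about the limit behaviour of its subformulas. Those methods describe almost all executions, or the actual execution. Giving up also depends on futures of probability zero, which anchors and Lemma 3 account for.

Doubly exponential lower bounds for automata recognising bad prefixes are due to Kupferman and Vardi [12]. Aceto et al. [1] show that monitors with conjunction and disjunction can be far smaller than deterministic ones, so such bounds do not carry over to terms. In Theorem 5, checking exponentially long rows one address at a time is a classical technique (see, e.g., [17]), and the pauses adapt the mind-change argument from the difference hierarchy.

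## 7 Conclusions and Future Work

Over a strongly connected system, every LTL formula reduces to finitely many monitorable instances of itself. After a fixed pattern, they all hold if the verdict is $\mathsf{yes}$, they all fail if it is $\mathsf{no}$, and they disagree if the monitor should give up. This allows partial RV by unfolding alone. In the black-box setting, the width and the expected delay of the resulting rule are optimal, up to the constants in the exponents.

We have not evaluated the method experimentally. It would be useful to know how many instances common specifications need, and how often disagreement is immediate, as in Example 3. Past operators, branching time and systems that are not strongly connected remain to be explored.

## A Appendix

### A.1 Supplement to Section 3

We repeatedly use the expansion law $\alpha\,\mathcal U\beta\equiv\beta\vee(\alpha\wedge{\circ}(\alpha\,\mathcal U\beta))$.

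**Proof of Lemma 1.** If $\min$, $\max$ or $1-x$ returns $0$ or $1$, then it returns the same value when arguments equal to $\frac12$ are replaced by other values. Item 1 follows by induction on $|u|$, with an inner induction on the formula. The case $u=\varepsilon$ is vacuous.

For item 2, it suffices to prepend one event. Constants and propositions are decided on every nonempty word. By induction on the formula, every other clause applies its operation to values in $\{0,1\}$.

For item 3, use induction on $|x|$, with an inner induction on $\psi$. The induction hypothesis applies because $\mathrm{Tr}$ is closed under suffixes. If $\psi\in\mathrm{dom}\,\sigma$, the claim follows from the definition of anchor. The other cases follow from the first sentence of this proof, the semantics of LTL and the expansion law. ∎

**Proof of Lemma 2.** Let $w$ be an anchor for $\sigma$, and let $u'$ be an observation extending $u$. By (J), $u'vw$ is a behaviour for some $v$. By Lemma 1(1), $\mathrm{val}_\sigma(\phi,u'v)=\mathrm{val}_\sigma(\phi,u)$. By Lemma 1(3), this is the truth value of $\phi$ on $u'vw$. So $u'$ is not bad if the value is $1$, and not good if it is $0$. ∎

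**Proof of Lemma 3.** We construct nonempty factors $z_0,\dots,z_m$ such that:

- **(a$_j$)** $z_j$ $\sigma$-decides $\psi_1,\dots,\psi_j$, for every $\sigma\in\mathcal C_j$;
- **(b$_j$)** for every trace $z_jw$ there is $\sigma\in\mathcal C_j$ such that, for all $i\le j$ and all traces $xz_jw$, the truth value of $\psi_i$ on $xz_jw$ is $\mathrm{val}_\sigma(\psi_i,xz_j)$.

Then $z=z_m$ is as required. Let $z_0$ be any factor of length one.

Each $z_j$ will have $z_{j-1}$ as a suffix. Extending a scenario to $\psi_j$ does not change the values of earlier formulas. Hence (a$_j$) holds for $\psi_1,\dots,\psi_{j-1}$ by Lemma 1(2). Likewise, (b$_j$) holds for these formulas if we take the scenario that (b$_{j-1}$) provides for $z_{j-1}w$, or an extension of it. It remains to treat $\psi_j$.

*Case $\psi_j$ is a constant, a proposition or a Boolean combination.* Take $z_j=z_{j-1}$. Both claims are immediate, since $z_j$ is nonempty.

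*Case $\psi_j={\circ}\alpha$.* Every state has an incoming transition, so there is a factor $z_j=ez_{j-1}$. Removing the first event of any word $xz_j$ leaves a word ending in $z_{j-1}$. Both claims follow from those for $\alpha$ at stage $j-1$.

*Case $\psi_j=\alpha\,\mathcal U\beta$.* Let $\sigma_1,\dots,\sigma_r$ be the members of $\mathcal C_{j-1}$ under which some factor settles $\psi_j$, and choose such factors $x_1,\dots,x_r$. By (J), there is a factor
$$z_j=x_1v_1\cdots x_rv_r\,z_{j-1},$$
where $z_j=z_{j-1}$ if $r=0$. Let $y_i$ be its suffix $x_iv_i\cdots x_rv_rz_{j-1}$. By Lemma 1(1), $y_i$ settles $\psi_j$ under $\sigma_i$. Hence $y_i$ $\sigma_i$-decides $\psi_j$.

We prove (a$_j$). If $\psi_j\in\mathrm{dom}\,\sigma$, there is nothing to show. Otherwise $\sigma=\sigma_i$ for some $i$. Every word ending in $z_{j-1}$ $\sigma_i$-decides $\alpha$ and $\beta$. So $\psi_j$ stays decided as we prepend events to $y_i$, and in particular it is decided on $z_j$.

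We prove (b$_j$). Let $z_jw$ be a trace, and let $\sigma$ be the scenario provided by (b$_{j-1}$) for $z_{j-1}w$. There are two subcases.

Suppose $\sigma=\sigma_i$. The values of $\alpha$ and $\beta$ on $y_i$ are their truth values on $y_iw$. Since $y_i$ settles $\psi_j$, the value of $\psi_j$ on $y_i$ is its truth value on $y_iw$. The values of $\alpha$ and $\beta$ remain correct when we prepend events, as long as the result is a trace. By the expansion law, so does the value of $\psi_j$. This covers every trace $xz_jw$.

Suppose instead that no factor settles $\psi_j$ under $\sigma$. Consider any trace $xz_{j-1}w$. The factor $xz_{j-1}$ $\sigma$-decides $\alpha$ and $\beta$ correctly, and does not settle $\psi_j$. Therefore $\alpha$ is true and $\beta$ is false on $xz_{j-1}w$. As this holds for all such $x$, the expansion law shows that $\psi_j$ has the same truth value on every trace $xz_{j-1}w$ as on $z_{j-1}w$. Extend $\sigma$ by assigning this value to $\psi_j$. The extension belongs to $\mathcal C_j$ and satisfies (b$_j$). ∎

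**Proof of Theorem 1.** Let $zw$ be a trace, and let $\sigma$ be the scenario of Lemma 3(2). On nonempty words, $\mathrm{val}_\sigma$ gives each formula of $\mathrm{dom}\,\sigma$ its assigned value. So $zw$ is an anchor for $\sigma$, and $\sigma\in\mathcal A$. Since $z$ extends to a trace, $\mathcal A$ is nonempty. Also $|\mathcal A|\le|\mathcal C|\le2^k$.

By construction, any two distinct members of $\mathcal C$ assign opposite values to some formula. So $zw$ agrees with no other member of $\mathcal C$. It follows that every member of $\mathcal A$ has an anchor, and item 1 follows from Lemma 2.

For item 2, let $u=xzy$. By Lemmas 3(1) and 1(2), $xz$ $\sigma$-decides $\phi$ for all $\sigma\in\mathcal A$. By Lemma 1(1), $V(u)=V(xz)\subseteq\{0,1\}$. Every behaviour extending $u$ has the form $xzw$, so by Lemma 3(2) the truth value of $\phi$ on it belongs to $V(u)$. Thus $u$ is good if $V(u)=\{1\}$ and bad if $V(u)=\{0\}$. In the remaining case, item 1 applies.

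Finally, by (J), every observation extends to one containing $z$, on which each $\phi[\sigma]$ has value $0$ or $1$. Apply Lemma 1(3) to the formula $\phi[\sigma]$ and the empty scenario, for which every trace is an anchor. It shows that this observation is good or bad for $\phi[\sigma]$. So $\phi[\sigma]$ is monitorable. ∎

**Proof of Corollary 1.** Soundness follows from Lemma 2 and Theorem 1, and impartiality from Lemma 1(1). By Theorem 1(2), $D$ is conclusive and equal to $\widehat{\mathcal M}$ once $z$ has occurred. By (J), this can always happen. An irreducible recurrent chain almost surely visits the first state of a fixed path labelled $z$ infinitely often. That path has positive probability, so it is almost surely taken. ∎

### A.2 Supplement to Section 4

**Proof of Theorem 2.** Associate two closed terms with each formula $\psi$, as follows.

| $\psi$ | $\psi^+$ | $\psi^-$ |
|---|---|---|
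| $\top$ | $\top$ | $\bot$ |
| $\bot$ | $\bot$ | $\top$ |
| $p$ | $p$ | $p^\bot$ |
| $\neg\alpha$ | $\alpha^-$ | $\alpha^+$ |
| $\alpha\wedge\beta$ | $\alpha^+\wedge\beta^+$ | $\alpha^-\vee\beta^-$ |
| $\alpha\vee\beta$ | $\alpha^+\vee\beta^+$ | $\alpha^-\wedge\beta^-$ |
| ${\circ}\alpha$ | ${\circ}\alpha^+$ | ${\circ}\alpha^-$ |
| $\alpha\,\mathcal U\beta$ | $\nu X.\,\beta^+\vee(\alpha^+\wedge{\circ}X)$ | $\nu X.\,\beta^-\wedge(\alpha^-\vee{\circ}X)$ |

Both have length linear in that of $\psi$.

Every term survives $\varepsilon$. A conjunction survives a word if and only if both conjuncts do, and a disjunction if and only if some disjunct does. A fixpoint survives the same words as its unfolding, and ${\circ}\mathsf t$ survives $eu$ if and only if $\mathsf t$ survives $u$. Induction on $|u|$, and then on $\psi$, gives
$$\psi^+\text{ is stuck on }u\iff\mathrm{val}(\psi,u)=0,\qquad\psi^-\text{ is stuck on }u\iff\mathrm{val}(\psi,u)=1 .$$
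Therefore the term
$$\Bigl(\bigwedge_{\sigma\in\mathcal A}\phi[\sigma]^+\Bigr)\vee\Bigl(\bigwedge_{\sigma\in\mathcal A}\phi[\sigma]^-\Bigr)$$
is stuck on $u$ exactly when $\{0,1\}\subseteq V(u)$. Its length is $O(n2^k)$. By Theorem 1(1), it defines a give-up rule. Every ugly observation has an extension containing $z$, which is still ugly, so the rule is dense by Theorem 1(2). ∎

**Proof of Theorem 3.** Fix a scenario $\sigma$. The vector $(\mathrm{val}_\sigma(\psi_i,eu))_{i\le m}$ is determined by $e$ and the corresponding vector for $u$. So we can search for settling factors by following transitions backwards in a graph on $Q\times\{0,\frac12,1\}^m$, starting from the nodes whose vector is constantly $\frac12$. If a settling factor exists, the search finds one of length at most $|Q|3^n$, together with a path.

This computes all the sets $\mathcal C_j$ with at most $n2^k$ searches. The connecting words $v_i$ in the proof of Lemma 3 can be chosen of length at most $|Q|$. Hence
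$$|z|\le1+n\,2^k\,|Q|\,(3^n+1).$$

To compute $\mathcal A$, find the states in which a path labelled $z$ can end. Attach to $S$ a fresh initial path labelled $z$ whose last transition leads to these states. The behaviours of the new system are the traces $zw$ of $S$. Agreement with $\sigma$ is expressed by a formula with $O(n)$ distinct subformulas. Whether some behaviour satisfies such a formula is decidable in time polynomial in the system and $2^{O(n)}$ [18]. We run this test for each $\sigma\in\mathcal C$. ∎

### A.3 Supplement to Section 5

**Proof of Lemma 4.** For item 1, close each subterm occurrence of $\mathsf t$ by repeatedly substituting binders for its free variables. This gives a set $K$ of at most $m$ closed terms. It contains $\mathsf t$, and is closed under unfolding and under taking operands of $\wedge$, $\vee$ and $\circ$. By induction on reductions, every term reachable from $\mathsf t$ is a conjunction of members of $K\cup\{\top\}$.

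Now $\mathsf t$ survives $vu$ if and only if it reduces along $v$ to a term all of whose conjuncts survive $u$. So it suffices to take one alarm for each member of $K$, namely the words on which it is stuck.

For item 2, take the union of the families of alarms. For item 3, take, for each reachable state, the words accepted from that state. These sets are closed under extension because the accepted language is. ∎

The next two proofs share some notation. Let $N=2^n$, and use propositions $a_1,\dots,a_n,q_1,\dots,q_n,d,f,s$. The *address* of an event is the number with binary digits $a_i$, where $a_1$ is least significant. The *key* of an infinite word is the number whose digits are the truth values of the formulas $\Diamond\Box q_i$, in the same order.

All suffixes of a word have the same key. Hence
$$\mathit{at}=\bigwedge_{i=1}^n(a_i\leftrightarrow\Diamond\Box q_i)$$
holds exactly at the positions whose address is the key. After any finite word, the key and the truth of $\Diamond\Box s$ can still be chosen freely, by changing only the $q_i$ and $s$.

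**Proof of Theorem 4.** Take
$$\Diamond\Box s\ \wedge\ \mathit{at}\ \wedge\ {\circ}\bigl(\neg f\ \mathcal U\ (\neg f\wedge\mathit{at})\bigr).$$
For $J\subseteq\{0,\dots,N-1\}$, let $u_J$ list the addresses in $J$ on events without $f$, followed by one event with $f$. Let $v_j$ be an event with address $j$.

If $j\notin J$, then $v_ju_J$ is bad. If $j\in J$, it is ugly: each extension can be continued with key $j$ and $s$ always true, or with $s$ always false.

Let $G$ be a dense give-up rule. Applying density once for each $j\in J$, and using closure under extension, we find a single word $y_J$ with $v_ju_Jy_J\in G$ for all $j\in J$. Then
$$v_ju_Jy_J\in G\iff j\in J .$$
So the $2^N$ words $u_Jy_J$ belong to pairwise different sets of alarms. There must be at least $N$ alarms. ∎

**Proof of Theorem 5.**

*Rows and tests.* A *row* is a sequence of $N$ consecutive events with addresses $0,1,\dots,N-1$. Distinct rows in a word cannot overlap. The *value* of a row is the number whose $j$-th binary digit is the truth value of $d$ at address $j$. A row is *final* if $f$ holds at its first event.

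Let $R_0,R_1,\dots$ be the rows of an infinite word, in order; there may be finitely many. For $0\le j<N$, the word *passes test $j$* if there is a least $\ell\ge1$ such that $R_\ell$ is final, and:

- for $1\le i<\ell$, the value $x$ of $R_i$ is less than $2^N-1$, and digit $j$ of $R_{i+1}$ is digit $j$ of $x+1$;
- $R_\ell$ and $R_0$ have the same digit $j$.

Thus a word passes all tests exactly when $R_1,\dots,R_\ell$ have consecutive increasing values and $R_\ell$ has the value of $R_0$. Tests do not depend on the $q_i$ or on $s$. A passed test is witnessed by the prefix ending with $R_\ell$.

*The formula.* Let $\mathit{flip}_i=\neg(a_i\leftrightarrow{\circ}a_i)$ and $\mathit{last}=\bigwedge_ia_i$, and define
$$\begin{aligned}
\mathit{inc}&=\neg\mathit{last}\wedge\mathit{flip}_1\wedge\textstyle\bigwedge_{i<n}\bigl(\mathit{flip}_{i+1}\leftrightarrow(a_i\wedge\mathit{flip}_i)\bigr),\\
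\mathit{row}&=\textstyle\bigl(\bigwedge_i\neg a_i\bigr)\wedge(\mathit{inc}\ \mathcal U\ \mathit{last}),\\
\mathit{next}(\theta)&=\neg\mathit{row}\ \mathcal U\ (\mathit{row}\wedge\theta).
\end{aligned}$$
Here $\mathit{inc}$ says that the next address is the current one plus one. So $\mathit{row}$ holds exactly where a row starts. Next, put
$$\mathit{dig}=\neg\mathit{at}\ \mathcal U\ (\mathit{at}\wedge d),\qquad\mathit{new}=\neg\bigl(\mathit{dig}\leftrightarrow(d\ \mathcal U\ \mathit{at})\bigr),\qquad\mathit{full}=d\ \mathcal U\ (d\wedge\mathit{last}).$$
Consider the start of a row of value $x$, in a word with key $j$. There $\mathit{dig}$ is digit $j$ of $x$, and $d\,\mathcal U\,\mathit{at}$ says that all lower digits are $1$. So $\mathit{new}$ is digit $j$ of $x+1$. The formula $\mathit{full}$ says that $x=2^N-1$. Finally, let
$$\begin{aligned}
\mathit{succ}&=\neg\mathit{full}\wedge\bigl((\mathit{new}\wedge{\circ}\mathit{next}(\mathit{dig}))\vee(\neg\mathit{new}\wedge{\circ}\mathit{next}(\neg\mathit{dig}))\bigr),\\
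\mathit{run}(\theta)&=\bigl(\mathit{row}\to(\neg f\wedge\mathit{succ})\bigr)\ \mathcal U\ (\mathit{row}\wedge f\wedge\theta),\\
\mathit{ok}&=\mathit{next}\bigl((\mathit{dig}\wedge{\circ}\mathit{run}(\mathit{dig}))\vee(\neg\mathit{dig}\wedge{\circ}\mathit{run}(\neg\mathit{dig}))\bigr),\\
\phi_n&=\Diamond\Box s\wedge\neg\mathit{ok}.
\end{aligned}$$
A word with key $j$ satisfies $\mathit{ok}$ exactly when it passes test $j$. The formula $\phi_n$ contains a constant number of copies of formulas of length $O(n)$, so its length is $O(n)$.

*Ugly observations.* We claim that $u$ is ugly if and only if no infinite extension of $u$ passes all tests.

If some extension passes all tests, then a long enough prefix of it witnesses this, and that prefix is bad. Conversely, suppose none does, and let $u'$ extend $u$. Any infinite extension of $u'$ fails some test $j$. Modify it after $u'$ so that its key is $j$ and $s$ holds forever. The result satisfies $\phi_n$. With $s$ false forever instead, it violates $\phi_n$. So $u'$ is neither bad nor good, which proves the claim.

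*Pauses.* Fix $m<2^N-1$ alarms for $G$, and write $A(u)$ for the set of alarms containing $u$. This set can only grow when $u$ is extended. Call a word a *pause* if it contains no row and ends with address $N-1$. In a row, this address occurs only at the end. So no row straddles the end of a pause or the end of another row.

For every word $u$ there is a pause $g$ such that
$$A(ugh)=A(ug)\quad\text{for every word }h\text{ without rows.}\tag{2}$$
Indeed, choose a word $g$ without rows that maximises $|A(ug)|$. Append to it two events with addresses $0$ and $N-1$. Since $N\ge4$, this creates no row, so $g$ is now a pause and is still maximal. If $h$ has no rows, neither has $gh$, and (2) follows from maximality.

*Counting alarms.* For $0\le i<2^N$, let $\rho_i$ be a non-final row of value $i$. Define
$$u_0=\rho_0g_0,\qquad u_i=u_{i-1}\rho_ig_i,$$
where each pause $g_i$ is chosen by (2) for the word preceding it. The sets $A(u_i)$ form a chain of $2^N>m+1$ subsets of an $m$-element set. So $A(u_{i-1})=A(u_i)$ for some $i\ge1$.

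Now prepend the row $\rho_i$, which sets the target to $i$. The observation $\rho_iu_{i-1}$ is not ugly, because appending a final row of value $i$ passes all tests. Hence $\rho_iu_{i-1}\notin G$. The observation $u=\rho_iu_i$ is ugly: in an extension passing all tests, $R_\ell$ would have a value both greater than $i$ and equal to $i$.

For every $h$ without rows, $A(u_ih)=A(u_i)=A(u_{i-1})$. By the definition of width, $uh\notin G$.

No power of a single event contains a row, which gives item 1. In a uniformly random word, a row starts at a given position with probability $N^{-N}$, which gives item 2 by the union bound. Taking $T=N^N/2$, the delay exceeds $T$ with probability at least $\frac12$. So its expectation is at least $N^N/4$. ∎

**Proof of Theorem 6.** Let $L=m!$. The system has two initial states $s_0$ and $s_1$, and three paths with fresh intermediate states:

- a path labelled $ab^L$ from $s_0$ to $s_1$;
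- a path labelled $ab^{2L}$ from $s_1$ to $s_0$;
- a cycle labelled $b^L$ at $s_0$.

It is strongly connected. If a behaviour has finitely many $a$'s, their number is even when it starts in $s_0$, and odd when it starts in $s_1$.

The observation $ab^La$ can only start in $s_0$, so it is good. The observation $ab^{2L}$ can only start in $s_1$. Each of its extensions can be continued with infinitely many $a$'s or with finitely many, so it is ugly.

Suppose that the observations accepted by a deterministic automaton with at most $m$ states form a dense give-up rule. By density and closure under extension, the automaton accepts an extension of $ab^{2L}$ of the form
$$a\,b^{i_1L}a\cdots b^{i_\ell L}a,\qquad \ell\ge1,\quad i_1,\dots,i_\ell\ge1 .$$
Since $L=m!$, all positive powers of $b^L$ act identically on the states of the automaton. So it also accepts the word with the same number of $a$'s whose gaps alternate between $b^L$ and $b^{2L}$, starting with $b^L$. This word is an observation extending $ab^La$. It is therefore good, and cannot belong to a give-up rule, a contradiction. ∎
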